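# Optimal Safety Certification Without Assumptions on the Dynamics, With Applications to Safe Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-driven safety certificates for an unknown system $x(k+1)=f(x(k))+v(k)$ are usually built on an error bound for $f$. They therefore rest on a known RKHS norm or Lipschitz constant, which the data cannot confirm. We show that this assumption can be dropped altogether. Let $f$ be any measurable map on $\mathbb R^d$, and let the noise have an unknown law with, for example, independent unimodal coordinates of bounded density. From $m$ transitions observed at uniformly random states, we certify the probability $q$ that a randomly initialized trajectory leaves the safe set within $N$ steps. The error is $O(\sqrt{qb}+b)$, where $b=\tilde O(dNM/m)$ and $M$ is the number of noise-sized cells in the domain. This is the rate of a Markov chain with $M$ states. It holds for all $m$ and $N$, and in each dimension it is optimal up to a logarithm. Given $m$ transitions per time step, the same construction yields a certified controller that competes with every controller having one step of sensing delay, at a rate that is optimal for time-varying systems. Finally, we prove that certification for arbitrary $f$ is possible exactly when the candidate noise laws have densities that form a relatively compact subset of $L^1$.

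## 1 Introduction

Certifying that a stochastic system remains in a safe set is a basic task in control, and often the system is known only through data. The prevailing method first regresses the dynamics $f$ with a rigorous error bound. It then verifies a barrier condition for every function within that bound. Reed, Laurenti, and Lahijanian (2025) tightened the first stage for Gaussian process (GP) regression under bounded support noise, and obtained their best results with deep kernels.

Like its predecessors, their guarantee requires a known bound $B$ on the reproducing kernel Hilbert space (RKHS) norm of $f$. No finite dataset can confirm such a bound, and for a learned kernel the norm need not even be finite. A Lipschitz constant is equally unverifiable. It also leads to slow rates, since a Lipschitz function of $d$ variables cannot be recovered uniformly faster than $m^{-1/d}$.

In this paper, we show that the regression stage is unnecessary. Whatever $f$ is, the law of the state is a mixture of translates of the noise law. Hence a barrier inequality only needs to hold on average over each translate, and these averages are controlled by a small known family of test functions.

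The difficulty is that the barrier itself may be an arbitrary measurable function, so uniform convergence is unavailable. Moreover, using fresh data for each time step would waste a factor of $N$. We instead learn all steps together, in one pass over the data, through a betting game whose averaged forecasts form the barrier.

Our contributions are:

1. a two-sided finite-sample safety certificate with explicit constants, valid for every measurable $f$ and converging at rate $\tilde O(m^{-1/2})$ in every dimension (Theorem 1);
2. a certified synthesis method that competes with all delayed feedback controllers, however complex (Theorem 2);
3. matching lower bounds, and an exact description of the noise families for which certification is possible (Theorems 3 and 4).

**Related Works.** Teutsch et al. (2026) and Lahr et al. (2026) give recent kernel error bounds for non-Gaussian and bounded noise. Both need a bound on the RKHS norm, a requirement criticized by Fiedler et al. (2024). Scenario-based barriers (Salamati et al. 2024) and data-driven abstractions (Nazeri et al. 2025) need Lipschitz constants. Zhang and Soudjani (2026) obtain asymptotic guarantees through nonparametric estimation, and Wu et al. (2026) treat unknown disturbance laws using disturbance samples. To our knowledge, no earlier certificate attains the optimal rate without a regularity assumption on $f$.

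The smoothing effect of noise has been used in dynamic programming by Rust (1997), who knows the transition density, and by Ren et al. (2022), who assume a function class for $f$. The closest work in reinforcement learning is by Huang, Chen, and Jiang (2023), who assume that next-state densities lie in a known space of dimension $r$. In our notation, their evaluation bound for accuracy $\epsilon$ is $\tilde O(rN^3M^2/\epsilon^2)$ samples, and they optimize by enumerating policies. In our setting $r$ is infinite, and $\tilde O(dNM/\epsilon^2)$ samples suffice. Van der Laan and Kallus (2026) fit occupancy ratios without Bellman completeness. Optimal rates for finite state spaces are due to Azar, Munos, and Kappen (2013) and Li et al. (2024).

Several ingredients are borrowed. Testing Bellman residuals against weight functions appears in Uehara, Huang, and Jiang (2020) and Zanette and Wainwright (2022), together with a class of value functions. The one-step form of our argument is the universal adaptability of multicalibrated predictors (Hébert-Johnson et al. 2018; Kim et al. 2022). Our forecaster combines defensive forecasting (Vovk, Takemura, and Shafer 2005), product updates (Cesa-Bianchi, Mansour, and Stoltz 2007), and voting among specialists (Freund et al. 1997). The backward pass in Section 4 follows Bagnell et al. (2003).

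## 2 Setup and Background

We consider the system
$$x(k+1)=f(x(k),u(k))+v(k),\tag{1}$$
where $x(k)\in\mathbb R^d$ and $u(k)$ lies in a set of $A$ inputs. The autonomous case is $A=1$. The map $f$ is unknown and merely measurable. The law of $v(k)$ given the past is unknown and may depend on $(x(k),u(k))$.

Let $P(x,u,\cdot)$ be the law of the next state. A *feedback law* is a Markov kernel $\pi(u\mid x)$, and we write
$$P^\pi F(x)=\sum_u\pi(u\mid x)\int F(y)\,P(x,u,dy).$$

The safe set $X_s$ is a measurable subset of a box $X$, and $X_u=\mathbb R^d\setminus X_s$. The initial state has a known law $\mu_0$. With $\tau=\min\{k:x(k)\in X_u\}$, the *failure probability* over a horizon $N\ge1$ is $q=\mathbb P(\tau\le N)$.

Let $\rho$ be the uniform law on $X$. A *sample* is a triple $(x,u,y)$ in which $x\sim\rho$, the input $u$ is uniform and independent of $x$, and $y\sim P(x,u,\cdot)$. Samples are independent. Reed et al. also draw their data at uniformly random states.

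A *dictionary* is a finite set $\mathcal G$ of measurable functions $g:X_s\to[0,1]$ that includes the constant $1$. We extend each $g$ by zero on $X_u$. Given $M\ge1$ and $\zeta\ge0$, call a probability measure $\mu$ *admissible* if there are $a_g\ge0$ with
$$\sum_g a_g\le M,\qquad \Big\|\mu|_{X_s}-\sum_g a_g\,g\rho\Big\|\le\zeta .$$
The norm is the total variation norm, which for densities is the $L^1$ norm.

**Assumption 1.** For a known triple $(\mathcal G,M,\zeta)$, the law $\mu_0$ and all laws $P(x,u,\cdot)$ with $x\in X_s$ are admissible.

Any $\mu_0$ with $d\mu_0/d\rho\le M$ becomes admissible after adding one function to $\mathcal G$. The rest of the assumption follows from conditions on the noise alone.

**Proposition 1.** *Suppose that one of the following holds for the noise at every $(x,u)$.*

*(i) Its coordinates are independent, with unimodal densities bounded by known constants $\lambda_1,\dots,\lambda_d$. Put $\lambda=\prod_j\lambda_j$.*

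*(ii) Its density is bounded by a known $\lambda$, and all translates of its superlevel sets lie in a known class of VC dimension $D$.*

*Then there is one dictionary for which, for every measurable $f$, all $P(x,u,\cdot)$ are admissible with $M=\max\{1,\lambda\,\mathrm{vol}(X)\}$ and $\zeta=M/m$. Its size is at most $(dm+1)^{2d}$ in case (i), and $1+e(D+1)(2em)^D$ in case (ii).*

The proof is in Appendix A.1. Case (i) covers independent uniform or PERT coordinates, the noise types in the experiments of Reed et al. For uniform noise on $V=[-\sigma_v,\sigma_v]^d$, the quantity $\lambda\,\mathrm{vol}(X)=\mathrm{vol}(X)/\mathrm{vol}(V)$ counts the noise-sized cells in $X$. Case (ii) covers Gaussians truncated to a confidence ellipsoid, with unknown state-dependent covariance, and there $D=O(d^2)$.

### 2.1 Existing Certificates Using Barrier Functions

A stochastic barrier is a function $\mathcal B\ge0$ with $\mathcal B\ge1$ on $X_u$, $\mathcal B\le\eta$ on the initial set, and
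$$P^\pi\mathcal B(x)\le\mathcal B(x)+\beta\qquad\text{for all }x\in X_s .\tag{2}$$
It certifies $q\le\eta+N\beta$ (Kushner 1967). Condition (2) must hold at states that were never sampled, which is why existing methods need regularity of $f$.

## 3 Safety Certificates for Arbitrary Dynamics

### 3.1 Weak Barrier Functions

We replace (2) by finitely many averaged inequalities. Let $\Pi_0,\dots,\Pi_{N-1}$ be finite sets of feedback laws. A *switching controller* selects $\pi_k\in\Pi_k$ by any measurable, possibly randomized, rule based on the states and inputs up to time $k-1$. It then draws $u(k)\sim\pi_k(\cdot\mid x(k))$.

**Lemma 1 (Weak Barriers).** *Let Assumption 1 hold and let $\beta\ge0$. Let $\mathcal B_0,\dots,\mathcal B_N:\mathbb R^d\to[0,1]$ be measurable and equal to one common constant on $X_u$. Suppose that*
$$\int g\,(P^\pi\mathcal B_{k+1}-\mathcal B_k)\,d\rho\le\beta\qquad\text{for all }g\in\mathcal G,\ k<N,\ \pi\in\Pi_k .$$
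*Then, under every switching controller,*
$$\mathbb E\,\mathcal B_N(x(N\wedge\tau))\le\int\mathcal B_0\,d\mu_0+N(M\beta+\zeta).$$

*Proof.* Put $F_k^\pi=1_{X_s}(P^\pi\mathcal B_{k+1}-\mathcal B_k)$. Since $|F_k^\pi|\le1$, every admissible $\mu$ satisfies $\int F_k^\pi d\mu\le M\beta+\zeta$.

The expected increment of $\mathcal B_k(x(k\wedge\tau))$ from $k$ to $k+1$ is $\mathbb E[1\{\tau\ge k\}F_k^{\pi_k}(x(k))]$. Both $\{\tau\ge k\}$ and $\pi_k$ are determined before $x(k)$ is drawn, and on this event the conditional law of $x(k)$ is admissible. Each increment is therefore at most $M\beta+\zeta$. Summing over $k$ proves the lemma. ∎

### 3.2 Learning a Weak Barrier

Fix a finite set $\Pi$ of feedback laws and $\delta\in(0,1)$. Let $\mathcal C=\{2^{-j}:j=0,\dots,\lfloor\log_2m\rfloor\}$, and define
$$J=|\mathcal G||\mathcal C|(|\Pi|+1),\qquad L=\log\frac{NJ^2}{\delta},$$
$$\phi_c(p)=\frac{(1+c)p}{1+cp},\qquad \psi_c(p)=\frac{c}{(1+cp)^2}.$$
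The function $\phi_c$ is concave, maps $[0,1]$ to itself, fixes $0$ and $1$, and satisfies
$$\phi_c(p)\le p+c\,p(1-p).\tag{3}$$

The *forecaster* keeps $J$ betting accounts $W^+_{g,c}$ and $W^-_{g,c,\pi}$, indexed by $g\in\mathcal G$, $c\in\mathcal C$, $\pi\in\Pi$. Each starts at $1$. Round $i=1,\dots,m$ has two steps.

**Forecast.** For $x\in X_s$ and $p\in[0,1]$, let
$$S^+(x,p)=\sum_{g,c}W^+_{g,c}\,g(x)\psi_c(p),$$
$$S^-(x,u,p)=\sum_{g,c,\pi}W^-_{g,c,\pi}\,g(x)\pi(u\mid x)\psi_c(1-p).$$
The function $S(x,p)=S^+(x,p)-\sum_uS^-(x,u,p)$ is continuous and strictly decreasing in $p$. Let $p_i(x)$ be its root in $[0,1]$. If there is none, take $p_i(x)=1$ when $S(x,\cdot)>0$ and $p_i(x)=0$ when $S(x,\cdot)<0$. Define a feedback law by
$$\hat\pi_i(u\mid x)=\frac{S^-(x,u,p_i(x))}{\sum_{u'}S^-(x,u',p_i(x))}.$$
On $X_u$, set $p_i=1$ and choose $\hat\pi_i$ arbitrarily.

**Update.** Receive a sample $(x_i,u_i,y_i)$ and a target $t_i\in[0,1]$. With $p=p_i(x_i)$, set
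$$\begin{aligned}
W^+_{g,c}&\leftarrow W^+_{g,c}\,\big[1+g(x_i)\,\hat\pi_i(u_i\mid x_i)\,\psi_c(p)\,(t_i-p)\big],\\
W^-_{g,c,\pi}&\leftarrow W^-_{g,c,\pi}\,\big[1+g(x_i)\,\pi(u_i\mid x_i)\,\psi_c(1-p)\,(p-t_i)\big].
\end{aligned}$$

**Lemma 2.** *Let $(\mathcal F_i)$ be a filtration such that sample $i$ is independent of $\mathcal F_{i-1}$, and both sample $i$ and $t_i$ are $\mathcal F_i$-measurable. Write $\mathbb E_i=\mathbb E[\,\cdot\mid\mathcal F_{i-1}]$. With probability at least $1-\delta/N$, for all $g,c,\pi$,*
$$\sum_{i=1}^m\mathbb E_i\Big[g(x_i)\hat\pi_i(u_i\mid x_i)\big(\phi_c(t_i)-\phi_c(p_i(x_i))\big)\Big]\le(1+1/c)L,$$
$$\sum_{i=1}^m\mathbb E_i\Big[g(x_i)\pi(u_i\mid x_i)\big(\phi_c(1-t_i)-\phi_c(1-p_i(x_i))\big)\Big]\le(1+1/c)L .$$

The forecast is chosen so that the total of the accounts cannot grow, and the curvature of $\phi_c$ absorbs the variance of the bets. Appendix A.2 gives the proof. The targets may depend arbitrarily on earlier rounds, which lets all time steps share one dataset.

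### 3.3 The Certificate

To certify a given feedback law $\pi$, take $\Pi=\{\pi\}$, so that $\hat\pi_i=\pi$ on $X_s$ in every round. Run $N$ forecasters, indexed by $k=0,\dots,N-1$, simultaneously on the same $m$ samples. Denote their forecasts by $p_{k,i}$, and put $p_{N,i}=1_{X_u}$. In round $i$, forecaster $k$ receives the target $p_{k+1,i}(y_i)$. Finally, set
$$\hat q=\frac1m\sum_{i=1}^m\int p_{0,i}\,d\mu_0,\qquad b=\frac{NMAL}{m},\qquad \epsilon=\sqrt{5b\,\hat q(1-\hat q)}+2b+N\zeta .\tag{4}$$

**Theorem 1 (Safety Certificate).** *Under Assumption 1, with probability at least $1-\delta$, simultaneously for all admissible initial laws,*
$$|q-\hat q|\le\epsilon .$$
*If $\zeta\le M/m$, then on the same event $\epsilon\le\sqrt{5bq}+12b$.*

*Proof.* Let $\mathcal F_i$ be generated by the first $i$ samples. With probability at least $1-\delta$, the conclusion of Lemma 2 holds for all $N$ forecasters. This event does not involve $\mu_0$. For $c\in\mathcal C$, define
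$$\mathcal B_k^+=\frac1m\sum_i\phi_c(p_{k,i}),\qquad \mathcal B_k^-=\frac1m\sum_i\phi_c(1-p_{k,i}).\tag{5}$$

All functions $p_{k,i}$ are $\mathcal F_{i-1}$-measurable. Thus, for forecaster $k$, the $i$-th term of the first sum in Lemma 2 equals
$$\frac1A\int g\,\big(P^\pi\phi_c(p_{k+1,i})-\phi_c(p_{k,i})\big)\,d\rho .$$
The second sum has the same form, with $1-p$ in place of $p$. Averaging over $i$ and using the linearity of $P^\pi$ gives
$$\int g\,(P^\pi\mathcal B^\pm_{k+1}-\mathcal B^\pm_k)\,d\rho\le(1+1/c)\frac{AL}{m}.\tag{6}$$

On $X_u$ we have $\mathcal B_k^+=1$ and $\mathcal B_k^-=0$. Also $\mathcal B_N^+=1_{X_u}$ and $\mathcal B_N^-=1_{X_s}$. Lemma 1 and Jensen's inequality yield
$$q\le\phi_c(\hat q)+(1+1/c)b+N\zeta,\qquad 1-q\le\phi_c(1-\hat q)+(1+1/c)b+N\zeta .\tag{7}$$
By (3), with $s=\hat q(1-\hat q)$, we get $|q-\hat q|\le cs+b/c+b+N\zeta$ for every $c\in\mathcal C$.

If $b\ge s$, then $c=1$ gives $cs+b/c\le\sqrt{bs}+b$. Otherwise $\sqrt{b/s}\in[2/\sqrt m,1)$, because $b\ge1/m$ and $s\le1/4$. Some $c\in\mathcal C$ is then within a factor $\sqrt2$ of $\sqrt{b/s}$, and it gives $cs+b/c\le\sqrt{5bs}$. In both cases $|q-\hat q|\le\epsilon$.

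If $\zeta\le M/m$, then $N\zeta\le b$, so $\hat q\le q+\sqrt{5b\hat q}+3b$. Hence $\sqrt{\hat q}\le\sqrt{5b}+\sqrt{q+3b}$, and
$$\epsilon\le\sqrt{5b\hat q}+3b\le\sqrt{5bq}+(8+\sqrt{15})\,b.\qquad∎$$

In case (i) of Proposition 1, $L=O(d\log(dm)+\log(N/\delta))$, so the power of $m$ in the rate does not depend on the dimension. The certified bound satisfies $\hat q+\epsilon\le2q+29b$. In particular, if the true system has a classical barrier with constants $(\eta,\beta)$, the certified bound is at most $2(\eta+N\beta)+29b$.

**Remark 1 (Fixed initial states).** Random samples say nothing about an arbitrary $f$ at a specified point $x_0$. However, the law of $x(1)$ is admissible, so Theorem 1 applies from time $1$ on. To certify $x_0$, it suffices to maximize $\hat q+\epsilon$ over a set of laws known to contain that of $x(1)$. Information about $f$ is needed only at $x_0$.

**Remark 2 (Computation).** For $A=1$, training takes $O(mNJ)$ operations and $O(mN)$ scalar root computations. In case (i), put $\ell=\lceil\log_2(2dm)\rceil$ and use a grid with $2^\ell$ parts per axis. Each grid box is a union of at most $(2\ell)^d$ disjoint dyadic boxes, and each point lies in only $(\ell+1)^d$ dyadic boxes. The dyadic dictionary therefore makes training nearly linear in $mN$ for fixed $d$, at the cost of a factor $(2\ell)^d$ in $M$.

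## 4 Application to Safe Control

We now learn the controller as well. In this section $f$ and the noise may depend on $k$, and Assumption 1 is imposed on each kernel $P_k$. Lemma 1 holds with the same proof. We are given $m$ independent samples for each time step.

Fix a finite set $\Pi$ of feedback laws. Let $q^*$ be the infimum of the failure probability over all switching controllers with $\Pi_k=\Pi$. The switching rule is unrestricted and may be designed with full knowledge of the system. For example, if $\Pi$ consists of the $A$ constant laws, then $q^*$ is the optimum over *all* controllers that see the state with one step of delay.

Run the forecasters one after another, for $k=N-1,\dots,0$, each on the samples of its own step. In round $i$, forecaster $k$ receives the target $p_{k+1,j}(y_i)$, where $j$ is a fresh uniform index in $\{1,\dots,m\}$. The learned controller applies, at time $k$, the randomized state feedback
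$$\hat\pi_k=\frac1m\sum_i\hat\pi_{k,i},$$
where $\hat\pi_{k,i}$ is the law produced by forecaster $k$ in round $i$. Define $\hat q$, $b$, and $\epsilon$ by (4).

**Theorem 2 (Certified Synthesis).** *Under Assumption 1, with probability at least $1-\delta$, the failure probability $q(\hat\pi)$ of the learned controller satisfies*
$$q(\hat\pi)\le\hat q+\epsilon\le q^*+2\epsilon .$$
*If $\zeta\le M/m$, then on the same event $\epsilon\le\sqrt{5bq^*}+12b$.*

*Proof.* Define $\mathcal B_k^\pm$ by (5). Apply Lemma 2 to forecaster $k$, placing all samples and random indices of later steps in $\mathcal F_0$. Because $j$ is uniform and fresh,
$$\mathbb E[\phi_c(t_i)\mid\mathcal F_{i-1},x_i,u_i]=\int\mathcal B^+_{k+1}(y)\,P_k(x_i,u_i,dy).$$
The same identity holds for $\phi_c(1-t_i)$ and $\mathcal B^-_{k+1}$. The $i$-th terms of the two sums in Lemma 2 are therefore
$$\frac1A\int g\,\big(P_k^{\hat\pi_{k,i}}\mathcal B^+_{k+1}-\phi_c(p_{k,i})\big)d\rho
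\quad\text{and}\quad
\frac1A\int g\,\big(P_k^{\pi}\mathcal B^-_{k+1}-\phi_c(1-p_{k,i})\big)d\rho .$$

Average over $i$, noting that $P_k^\pi$ is linear in $\pi$, and take a union bound over $k$. With probability at least $1-\delta$, inequality (6) holds for $\mathcal B^+$ with the law $\hat\pi_k$, and for $\mathcal B^-$ with every $\pi\in\Pi$.

Lemma 1 now gives the first inequality of (7) for the learned controller, and the second for every switching controller. Choosing $c$ as before yields $q(\hat\pi)\le\hat q+\epsilon$ and $\hat q\le q^*+\epsilon$. The bound on $\epsilon$ follows as in Theorem 1. ∎

Some restriction on the benchmark is necessary. Take $N=1$, and let the only safe input be chosen independently at random on each of many small cells. An undelayed controller that knows $f$ never fails. As the cells shrink, the expected failure probability of any learner approaches $1-1/A$.

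## 5 Optimality

### 5.1 Lower Bounds

The rates above cannot be improved beyond the factor $L$, even if the noise law is known and $f$ is known to lie in an RKHS, provided that no bound on its norm is given.

In parts (a) and (b) below, the noise is known to be uniform on $V\subseteq X_s$, the initial law is uniform on $V$, and $M=1/\rho(V)$. The components of $f(\cdot,u)$ lie in a given RKHS that is dense in $C(X)$, such as that of the squared exponential kernel.

**Theorem 3 (Lower Bounds).** *There is a universal $c_0>0$ for which the following hold. Let $q_0\in[0,1/4]$ and write $\gamma=\sqrt{q_0b_0}+b_0$.*

*(a) Let $A=1$, $\delta<1/4$, and $b_0=NM\log(1/(4\delta))/m\le1$. Suppose a statistic $\bar q$ satisfies $\mathbb P(q\le\bar q)\ge1-\delta$ for every $f$. Then there are systems with $q$ arbitrarily close to $q_0$ for which $\mathbb P(\bar q\ge q+c_0\gamma)\ge1/2$.*

*(b) Let $A\ge2$ and $b_0=NMA/m\le1$. For every method that maps $m$ samples per step to a controller, there are time-varying systems on which its expected failure probability is at least $q_0+c_0\gamma$, although an open-loop input sequence has failure probability arbitrarily close to $q_0$.*

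*(c) Let $A=1$ and $N,M\ge2$, let $T\ge25m^2$ be an integer, and suppose $b_0=NM\log T/m\le q_0$. There are $X_s$, $\mu_0$, and a dictionary with $|\mathcal G|\le T^2$ with the following property. Every estimator of $q$ errs by at least $c_0\gamma$, with probability at least $1/4$, on some system that has $q\le2q_0$ and satisfies Assumption 1 with $\zeta=0$.*

The proof is in Appendix A.3. In part (c), $L=O(\log T)$ for fixed $\delta$. Over general dictionaries, Theorem 1 is thus sharp up to a constant factor, including its dependence on $\log|\mathcal G|$.

### 5.2 Which Noise Laws Permit Certification?

Let $A=1$ and $N\ge2$. Suppose that $V\subseteq X_s$ and that $\mu_0$ has a bounded density supported in $X_s\setminus V$. Let the noise be i.i.d., with an unknown law from a known family $\mathcal P$ of laws on $V$. Define
$$R_m(\mathcal P)=\inf_{\hat q}\ \sup_{f\text{ measurable},\ \nu\in\mathcal P}\mathbb E|\hat q-q| .$$

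**Theorem 4 (Characterization).** *$R_m(\mathcal P)\to0$ if and only if the laws in $\mathcal P$ have densities that form a relatively compact subset of $L^1(V)$.*

The proof is in Appendix A.4. In particular, a single known noise law permits certification exactly when it has a density. Bounded support alone does not suffice, even together with a bound on the density.

## 6 Conclusion

Under mild conditions on the noise, certifying an arbitrary measurable system is statistically about as hard as certifying a finite Markov chain with one state per noise cell. No kernel, norm bound, or estimate of $f$ is needed.

The guarantees use a known random sampling law and a random initial state. The constant $M$ is typically exponential in $d$, which Theorem 3 shows to be unavoidable. We have not evaluated the method numerically. One question left open concerns time-invariant systems: Theorem 2 uses $Nm$ samples in total, and we do not know whether $m$ would suffice, as they do in Theorem 1.

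## A Appendix: Proofs

### A.1 Proof of Proposition 1

(i) A unimodal density $\nu_j\le\lambda_j$ equals $\int_0^{\lambda_j}1\{\nu_j>s\}\,ds$, and each set $\{\nu_j>s\}$ is an interval. Multiply over $j$ and translate by $f(x,u)$. On $X$, the $\rho$-density of the next state is then a mixture of indicators of subboxes of $X$, with total weight at most $\lambda\,\mathrm{vol}(X)\le M$.

Divide each side of $X$ into $dm$ equal parts. Let $\mathcal G$ consist of the indicators of all boxes with vertices on this grid, restricted to $X_s$. Moving each of the $2d$ faces of a box to the nearest grid position changes its indicator by at most $1/m$ in $L^1(\rho)$. The mixture therefore changes by at most $M/m$.

(ii) Write the noise density as $\nu=\int_0^\lambda1\{\nu>s\}\,ds$. By Haussler (1995), a class of sets of VC dimension $D$ has a $1/m$-net in $L^1(\rho)$ with at most $e(D+1)(2em)^D$ elements. Replace each translated superlevel set by a nearest element of the net, and add the constant function to the dictionary. ∎

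### A.2 Proof of Lemma 2

*A scalar inequality.* For $h,p,t\in[0,1]$, put $z=h\psi_c(p)(t-p)$. We claim that
$$z\ge-\frac14,\qquad \frac z{1+z}\ge\frac c{1+c}\,h\,\big(\phi_c(t)-\phi_c(p)\big).\tag{8}$$
The first bound follows from $cp/(1+cp)^2\le1/4$. For the second, let $a=1+cp$ and $r=c(t-p)$. Its two sides are
$$\frac{hr}{a^2+hr}\qquad\text{and}\qquad\frac{hr}{a^2+ar}.$$
Both denominators are positive. The difference has numerator $hr^2(a-h)$, which is nonnegative because $a\ge1\ge h$.

Every update multiplies an account by a factor $1+z$ of this form, with $(p,t)$ replaced by $(1-p,1-t)$ for the accounts $W^-$. In particular, all accounts stay positive.

*The total never grows.* If $x_i\notin X_s$, nothing changes. Otherwise, with $p=p_i(x_i)$, the sum of all accounts changes by
$$(t_i-p)\big[\hat\pi_i(u_i\mid x_i)S^+(x_i,p)-S^-(x_i,u_i,p)\big]=\hat\pi_i(u_i\mid x_i)\,(t_i-p)\,S(x_i,p).$$
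This is nonpositive, since $S(x_i,p)>0$ forces $p=1$ and $S(x_i,p)<0$ forces $p=0$. Hence every account ends at a value of at most $J$.

*Passing to expectations.* Fix an account, with successive factors $1+z_i$. The variable
$$Z=\prod_{i=1}^m\frac{(1+z_i)^{-1}}{\mathbb E_i[(1+z_i)^{-1}]}$$
has mean $1$, so $Z\le NJ/\delta$ with probability at least $1-\delta/(NJ)$. On this event, the inequality $1-s\le-\log s$ gives
$$\sum_i\mathbb E_i\frac{z_i}{1+z_i}\le-\sum_i\log\mathbb E_i\frac1{1+z_i}=\log Z+\log\prod_i(1+z_i)\le L .$$
Apply (8) and take a union bound over the $J$ accounts. ∎

### A.3 Proof of Theorem 3

Fix $z_u$ such that $z_u+V$ is disjoint from $X$. Write $d_{\rm TV}$ for total variation distance, which is half the norm used in Section 2.

**Randomized systems.** For (a) and (b), first allow $f$ to be redrawn at every use. At $x\in V$, let it equal $z_u$ with probability $\theta$, called the *leak*, and $0$ otherwise. At $x\notin V$, let it equal $0$. The failure probability is $Q(\theta)=1-(1-\theta)^N$.

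Choose $\theta_0$ with $Q(\theta_0)=q_0$. Then $\theta_0\le1/4$ and $q_0\le N\theta_0\le-\log(1-q_0)\le1/3$. For $0<s\le1/N$, put
$$\Delta=\tfrac15\max\{\sqrt{\theta_0s},\,s\},\qquad\theta_1=\theta_0+\Delta .$$
We have $N\Delta\le1/5$, $\theta_1\le0.45$, and $\Delta^2/\theta_1\le s/5$. The Bernoulli relative entropy therefore satisfies
$$\mathrm{kl}(\theta_0\|\theta_1)\le\frac{\Delta^2}{\theta_1(1-\theta_1)}\le0.37\,s.\tag{9}$$
Also $(1-\theta_1)^N\ge1-q_0-N\Delta\ge1/2$, so $Q'\ge N/2$ on $[\theta_0,\theta_1]$. Thus
$$Q(\theta_0+\alpha\Delta)\ge q_0+\frac{\alpha}{10}\max\{\sqrt{q_0Ns},\,Ns\}\qquad(0\le\alpha\le1).\tag{10}$$

**Deterministic systems.** Cut $V$ into $K$ equal slabs and mark each independently with probability $\theta$. Let $f=z_u$ on marked slabs and $f=0$ elsewhere. In (b), do this independently for each time step and input. Let $K\to\infty$.

The fraction of marked slabs tends to $\theta$ in probability. When the sampled states in $V$ fall in distinct slabs, their marks are independent. Hence the data law, averaged over the marks, converges in total variation to that of the randomized system. In (b), the same holds jointly for the data and one closed-loop trajectory stopped at $\tau$. Indeed, the map of each step is queried at most $m+1$ times, and the probability of any repeated slab is at most $N(m+1)^2/K$.

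Each of these finitely many maps can be approximated in $L^1(\rho)$ by a map with components in the RKHS. Translating the uniform noise law is Lipschitz in total variation, and the state always has $\rho$-density at most $M$ on $X$. The approximation therefore changes the data law, and the failure probability of every controller, by an arbitrarily small amount. So we may take all these maps to lie in the RKHS.

**Part (a).** Take $s=b_0/N$, and let $\mathbb P_\theta$ be the data law of the randomized system. By (9),
$$\mathrm{KL}(\mathbb P_{\theta_0}\|\mathbb P_{\theta_1})=\frac mM\,\mathrm{kl}(\theta_0\|\theta_1)<\frac12\log\frac1{4\delta}\le\mathrm{kl}(\tfrac12\|\delta).$$
Let $t=Q(\theta_0+\Delta/2)<Q(\theta_1)$. Validity of $\bar q$ for the deterministic systems gives $\mathbb P_{\theta_1}(\bar q<t)\le\delta$ in the limit $K\to\infty$. The data processing inequality then forces $\mathbb P_{\theta_0}(\bar q<t)<1/2$.

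For large $K$, some deterministic system thus has $q$ arbitrarily close to $q_0$ and $\mathbb P(\bar q\ge t)>1/2$. By (10), $t\ge q_0+\gamma/40$, which proves (a).

**Part (b).** Take $s=b_0/(3N)$. Draw independent uniform inputs $u_0^*,\dots,u_{N-1}^*$. At step $k$, give $u_k^*$ the leak $\theta_0$ and every other input the leak $\theta_1$. Let $D_k$ be the data of step $k$.

Given $u_k^*$, compare the law of $D_k$ with the law under which all leaks equal $\theta_1$. By (9), the relative entropy is $\frac m{MA}\mathrm{kl}(\theta_0\|\theta_1)\le1/8$. Pinsker's inequality gives $d_{\rm TV}\le1/4$. So no rule identifies $u_k^*$ with probability above $1/A+1/4\le3/4$. Equivalently, $\alpha_k=\max_u\mathbb P(u_k^*=u\mid D_k)$ has mean at most $3/4$.

Given all data and the trajectory up to time $k$, the posterior of $u_k^*$ depends only on $D_k$. Any controller therefore survives step $k$ with conditional probability at most $1-\theta_1+\Delta\alpha_k$. The $\alpha_k$ are independent, so its expected failure probability is at least $Q(\theta_0+\Delta/4)$. The sequence $(u_k^*)$ achieves $q_0$. Inequality (10) and the passage to deterministic systems prove (b).

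**Part (c).** Choose $E\subset X_s\subseteq X$ with $\rho(X_s)=2/M$ and $\rho(E)=4q_0/(NM)$, and let $\mu_0$ be uniform on $X_s$. Put $n=\lceil16q_0/b_0\rceil$. Then
$$n\le17q_0/b_0,\qquad n\le m,\qquad 2m\rho(E)/n\le\tfrac12\log T .$$
For $j\le n$ and $t\le T$, let $\chi_{j,t}$ be functions that vanish off $E$ and are independent uniform signs under the uniform law on $E$. On $X_s$, take $\mathcal G=\{1\}\cup\{(1\pm\chi_{j,t})/2\}$, which has $2nT+1\le T^2$ elements.

For $\mathbf t\in\{1,\dots,T\}^n$, let
$$\Sigma_{\mathbf t}=\sum_j\chi_{j,t_j},\qquad h_{\mathbf t}=\sin(\Sigma_{\mathbf t}/\sqrt n).$$
For a sign $\xi$, define a system as follows. From $x\in X_s$, it moves to $z_u$ with probability $\frac12 1_E(x)(1+h_{\mathbf t}(x))$. Otherwise it moves to a point with $\mu_0$-density $1+\xi\Sigma_{\mathbf t}/n$. From $x\notin X_s$, it moves to $z_u$. This is an instance of (1) with state-dependent noise, and Assumption 1 holds with $\zeta=0$.

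Write $a=n^{-1/2}$. The first step fails with probability $q_0/N$. Each later step fails with conditional probability $(1+\xi\omega)q_0/N$, where
$$\omega=\mathbb E_E[\Sigma_{\mathbf t}h_{\mathbf t}]/n=\sin a\,\cos^{n-1}a\ge0.4\,a .$$
The failure probabilities for $\xi=\pm1$ do not depend on $\mathbf t$ and are at most $2q_0$. They differ by at least $q_0\omega/2\ge\sqrt{q_0b_0}/21$.

Now fix $\xi$. Let $\Lambda_{\mathbf t}$ be the likelihood ratio of one sample against the reference system in which $\Sigma=h=0$. If $\mathbf t$ and $\mathbf t'$ agree in $r$ positions, then
$$H:=\mathbb E_E[h_{\mathbf t}h_{\mathbf t'}]=\tfrac12\cos^{2(n-r)}(a)\,\big(1-\cos^r(2a)\big)\le r/n .$$
Both $h_{\mathbf t}$ and $\Sigma_{\mathbf t}$ have mean zero on $E$. Under the reference system, this gives
$$\mathbb E[\Lambda_{\mathbf t}\Lambda_{\mathbf t'}]-1=\rho(E)H+\frac{\rho(E)\,r}{\rho(X_s)\,n^2}\Big(\rho(X_s\setminus E)+\rho(E)\frac{1+H}2\Big)\le\frac{2\rho(E)\,r}{n}.$$

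For independent uniform $\mathbf t,\mathbf t'$, the overlap $r$ is binomial with parameters $n$ and $1/T$. The $\chi^2$-divergence of the mixed $m$-sample law from the reference law is therefore at most
$$\mathbb E\,e^{2m\rho(E)r/n}-1\le(1+T^{-1/2})^n-1\le e^{1/5}-1<\tfrac14 .$$
Each of the two mixtures is thus within $d_{\rm TV}\le1/4$ of the reference, so they are within $1/2$ of each other. On some system, any estimator errs by at least $\sqrt{q_0b_0}/42\ge\gamma/84$ with probability at least $1/4$. ∎

### A.4 Proof of Theorem 4

**Sufficiency.** Translation is jointly continuous on $L^1\times\mathbb R^d$, and only shifts in a bounded set bring $V$ into contact with $X$. Hence the restrictions to $X$ of all translates of members of $\mathcal P$ form a totally bounded subset of $L^1$.

Given $\zeta\in(0,1)$, choose a finite $\zeta$-net of their $\rho$-densities that consists of bounded nonnegative functions, and add $d\mu_0/d\rho$. Let $M\ge1$ bound all these functions. Divide them by $M$, restrict them to $X_s$, and add the constant $1$ to obtain $\mathcal G$. Assumption 1 then holds for every $f$ and every $\nu\in\mathcal P$. Theorem 1 with $\delta=\zeta$ gives $\limsup_mR_m\le(N+1)\zeta$, and $\zeta$ is arbitrary.

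**Necessity.** For a measurable $E\subseteq V$, let $f=z_u1_E$, with $z_u$ as in Appendix A.3. Then $q=1-(1-\nu(E))^{N-1}$, which is a homeomorphism of $[0,1]$ applied to $\nu(E)$. It suffices to show that $\nu(E)$ has no uniformly consistent estimator. The data are a fixed function of the triples $(x_i,e_i,v_i)$, where $e_i=1_E(x_i)$, so we may give the estimator these triples.

*Case 1: there are $\varepsilon>0$, $\nu_j\in\mathcal P$, and $E_j\subseteq V$ with $\rho(E_j)\to0$ and $\nu_j(E_j)\ge\varepsilon$.* The data laws for $(\nu_j,E_j)$ and $(\nu_j,\emptyset)$ satisfy $d_{\rm TV}\le m\rho(E_j)\to0$, while the targets differ by at least $\varepsilon$. Uniform consistency fails.

*Case 2: otherwise.* The laws in $\mathcal P$ then have uniformly integrable densities. Suppose these are not relatively compact. By the Dunford–Pettis theorem, there are $\nu_j\in\mathcal P$, a density $\nu$, and $\varepsilon>0$ such that $\nu_j\to\nu$ weakly in $L^1$ and $\|\nu_j-\nu\|_1\ge2\varepsilon$.

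Let $E_j=\{\nu_j>\nu\}$, so that $\nu_j(E_j)\ge\nu(E_j)+\varepsilon$. Passing to a subsequence, assume that $1_{E_j}\to\theta$ weak-$*$ in $L^\infty$. With $t=\int\theta\nu$, we obtain
$$\liminf_j\nu_j(E_j)\ge t+\varepsilon .$$
For each $j$, choose $j'\ge j$ with $|\nu_j(E_{j'})-\int\theta\nu_j|\le1/j$. Then
$$\lim_j\nu_j(E_{j'})=t .$$

Fix $m$. For both sequences of systems, $(\nu_j,E_j)$ and $(\nu_j,E_{j'})$, the joint density of the $m$ triples converges weakly in $L^1$ to the same limit,
$$\prod_{i=1}^m\theta(x_i)^{e_i}(1-\theta(x_i))^{1-e_i}\,\nu(v_i).$$
Indeed, each joint density is a product of factors in separate variables, so its integrals over measurable rectangles converge. The joint densities are uniformly integrable, which extends the convergence to all measurable sets.

By Mazur's lemma, every tail of either sequence has finite convex combinations arbitrarily close to this limit in $L^1$ norm. Sufficiently late tails thus give two priors whose data laws are arbitrarily close in total variation. Under the first, $\nu(E)\ge t+3\varepsilon/4$, and under the second, $\nu(E)\le t+\varepsilon/4$. Every estimator therefore errs by at least $\varepsilon/4$, with probability at least $1/3$, on some system. Since $\varepsilon$ does not depend on $m$, uniform consistency fails. ∎
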